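# The exact worst-case rate of variable metric phase I-phase II methods for convex minimax problems

Claude

*Autonomous unpublished manuscript*

We determine the worst-case complexity exponent of Kiwiel's phase I-phase II method on solvable convex minimax problems with Lipschitz gradients and a Slater point. The method uses Armijo's rule and includes all functions in its subproblem. Its matrices may change arbitrarily within fixed bounds. Level sets may be unbounded, and our constants do not depend on the dimension. All but $O(\varepsilon^{-1-q})$ iterates are $\varepsilon$-solutions, where $q=(1-c)/(cm\omega)$. Here $c$ is the least cosine that the matrix bounds allow between the direction and the negative aggregate gradient, $m$ is the Armijo parameter, and $\omega$ is a weight of the objective determined by the Slater point. For every smaller $q$ the estimate fails for suitable matrices, already with one smooth constraint and $O(\log(1/\varepsilon))$ variables. The same technique gives the exact exponents of the variable metric forward-backward method with Armijo's rule, of the variable metric proximal point method, and of the gradient method with relative error and stepsize at most $1/L$.

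## 1. Introduction

Kiwiel [9] proposed a variable metric method for minimizing $f_0(x)$ subject to $f(x)\le 0$, where $f_0$ and $f$ are maxima of finitely many smooth functions. It extends the method of centers of Pironneau and Polak [12], the phase I-phase II methods of Polak, Trahan and Mayne [13], and Han's minimax method [8]. Its analysis asks very little of the matrices $B_k$. They need only satisfy two bounds along the current search direction, which yield an angle condition in the sense of Zoutendijk [18]. Kiwiel proved linear convergence when a level set is compact and the Lagrangian is strongly convex near the solution.

We ask how fast the method is on a general convex problem, if all that is known about the position of a solution is its distance from the starting point.

This question is of interest even without constraints. With a fixed metric, the gradient and proximal point methods reduce the error to $O(1/k)$ in $k$ steps [7, 11]. The proofs use the fact that the iterates do not move away from a solution, and a changing metric destroys this property. The existing theory restores it in one of two ways.

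- Combettes and Vũ [4], Bonettini and Prato [2] and Salzo [15] impose summability conditions on the metrics. Under such conditions Salzo obtains the rate $o(1/k)$ in Hilbert space.
- Scheinberg and Tang [16] and Lee and Wright [10] allow arbitrary bounded metrics. Their $O(1/k)$ estimates contain a bound on the distance to the solution set over the whole initial level set.

A similar difficulty arises for gradients with relative error [14]. Sharp rates are available for strongly convex functions [5], but the usual argument for convex functions tolerates such errors poorly [1, Section 3.9]. We know of no rate for arbitrary bounded metrics that depends on the initial distance and not on the level set or the dimension.

We show that such a rate exists, but that it is not $1/k$. Consider convex problems with Lipschitz gradients, a solution and a Slater point. Let Kiwiel's method use Armijo's rule with parameter $m$, all functions in the subproblem, and no direct prediction steps. Then the number of iterates that are not $\varepsilon$-solutions is

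$$O(\varepsilon^{-1-q}),\qquad q=\frac{1-c}{c\,m\,\omega}. \tag{1.1}$$

Here $c=\beta_1/\beta_2$ under Kiwiel's directional bounds $\beta_1,\beta_2$, and $c=2\sqrt{\beta_1\beta_2}/(\beta_1+\beta_2)$ if the spectrum of every $B_k$ lies in $[\beta_1,\beta_2]$. The weight $\omega$ can be taken arbitrarily close to $1/(1+\bar\lambda)$, where $\bar\lambda$ is the largest Lagrange multiplier.

The exponent in (1.1) is *exact*. By this we mean that for every smaller exponent the estimate fails for some problem and some admissible matrices. Thus the metric bounds, the line search parameter and the multiplier, which determine the ratio of Kiwiel's linear rate, determine the order of convergence in the general convex case. For example, spectra in $[1,4]$, $m=0.1$ and $\bar\lambda=1$ give $\varepsilon^{-6}$, whereas the identity matrix gives $\varepsilon^{-1}$.

For unconstrained convex problems we obtain three further exact exponents.

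| Method | Worst-case error after $k$ steps |
|---|---|
| Variable metric forward-backward method, Armijo's rule | $k^{-cm/(1-c+cm)}$ |
| Variable metric proximal point method | $k^{-c}$ |
| Gradient method, relative error $\vartheta$, stepsize at most $1/L$ | $k^{-\sqrt{1-\vartheta^2}}$ |

The upper bounds allow the iterates to move away from the solution, and control how far they can move per unit of relative decrease. The tool for this is Buzano's inequality [3]. The lower bounds use sums of Huber functions. A single Huber function is the familiar worst case for the exact gradient method [6].

Sections 2–4 describe the problem, the subproblem and the method. We prove (1.1) in section 5 and its exactness in section 6. Section 7 treats the other methods and gives a weak condition on the matrices that restores the rate $1/k$.

We work in a real Hilbert space $X$, for instance $R^N$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A "matrix" is a bounded, self-adjoint, coercive linear operator. The gradient of $F$ is $F'$, and $a_+=\max\{a,0\}$.

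## 2. Problem statement

The problem is to

$$\text{minimize } f_0(x)\ \text{ subject to } f(x)\le0, \tag{2.1}$$

where $f_0=\max_{i\in I_0}f_i$ and $f=\max_{i\in I}f_i$. The finite index sets $I_0$ and $I$ are disjoint and do not contain $0$.

HYPOTHESIS 2.1. Each $f_i$, $i\in I_0\cup I$, is convex and has an $L$-Lipschitz gradient. Problem (2.1) has a solution $\bar x$, and there is a point $\tilde x$ with $f(\tilde x)<0$.

Put

$$\bar f=f_0(\bar x),\qquad \kappa=-f(\tilde x),\qquad G=f_0(\tilde x)-\bar f,\qquad \omega=\frac{\kappa}{\kappa+G}\in(0,1]. \tag{2.2}$$

We call $x$ an *$\varepsilon$-solution* if $f_0(x)-\bar f\le\varepsilon$ and $f(x)\le\varepsilon$. Given a starting point $x^1$, let $M$ be an upper bound for

$$L,\quad 1/\kappa,\quad |x^1-\bar x|,\quad |x^1-\tilde x|,\quad f(x^1),\quad |f_i'(x^1)|\ \ (i\in I_0\cup I). \tag{2.3}$$

Then $G$ and $1/\omega$ are bounded in terms of $M$. So are the gradients on any given ball around $x^1$.

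REMARK 2.2. The function $\mathrm{val}(a)=\inf\{f_0(x):f(x)\le a\}$ is convex and finite near $0$, and the Lagrange multipliers of (2.1) form the set $-\partial\,\mathrm{val}(0)$. Hence the largest multiplier is

$$\bar\lambda=\inf_{a>0}\,[\mathrm{val}(-a)-\mathrm{val}(0)]/a .$$

This is the infimum of $G/\kappa$ over all Slater points. The supremum of $\omega$ is therefore $\hat w_0=1/(1+\bar\lambda)$, the least weight of the objective in a normalized multiplier. The same constant appears in the linear rate of [9, Theorem 6.5].

PROPOSITION 2.3. (i) Let $\Delta=f_0(x)-\bar f>0$, and put

$$y(\Delta)=\bar x+\frac{\Delta}{\Delta+G+\kappa}(\tilde x-\bar x),\qquad \pi(\Delta)=\frac1\omega+\frac\Delta\kappa .$$

Then $\max\{f_0(y(\Delta))-f_0(x),\,f(y(\Delta))\}\le-\Delta/\pi(\Delta)$.

(ii) If $f(x)>0$, then $f_0(x)\ge\bar f-Gf(x)/\kappa$.

Proof. (i) Let $\theta=\Delta/(\Delta+G+\kappa)$, so that $\theta\kappa=\Delta/\pi(\Delta)$. Convexity gives $f(y(\Delta))\le-\theta\kappa$ and $f_0(y(\Delta))-f_0(x)\le\theta G-\Delta\le-\theta\kappa$.

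(ii) For $\theta=\kappa/(\kappa+f(x))$ the point $\theta x+(1-\theta)\tilde x$ is feasible. Hence $0\le\theta(f_0(x)-\bar f)+(1-\theta)G$. ■

## 3. The search direction finding subproblem

Given a point $x$ and a matrix $B$, the pair $(d_0,d)$ solves

$$\begin{aligned}&\text{minimize } \tfrac12\langle Bd,d\rangle+d_0\quad\text{subject to}\\ &f_i(x)-f_0(x)-f(x)_++\langle f_i'(x),d\rangle\le d_0,\quad i\in I_0,\\ &f_i(x)-f(x)_++\langle f_i'(x),d\rangle\le d_0,\quad i\in I.\end{aligned} \tag{3.1}$$

Its Lagrange multipliers $w_i\ge0$ sum to one. Define

$$w_0=\sum_{i\in I_0}w_i,\qquad p=\sum_{i\in I_0\cup I}w_if_i'(x),$$

$$e=\sum_{i\in I_0}w_i[f_0(x)-f_i(x)+f(x)_+]+\sum_{i\in I}w_i[f(x)_+-f_i(x)].$$

Stationarity and complementarity give

$$p=-Bd,\qquad -d_0=\langle Bd,d\rangle+e,\qquad e\ge w_0f(x)_+\ge0. \tag{3.2}$$

Adding the gradient inequalities of the $f_i$ with weights $w_i$, we obtain

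$$w_0[f_0(y)-f_0(x)]+(1-w_0)f(y)\ge f(x)_++\langle p,y-x\rangle-e\qquad\text{for all } y. \tag{3.3}$$

Fix $0<\beta_1\le\beta_2$. Kiwiel's condition on the matrix is

$$\beta_1|d|^2\le\langle Bd,d\rangle,\qquad |Bd|\le\beta_2|d|, \tag{D}$$

where $d$ is the computed direction. A more common and stronger condition is that

$$\text{the spectrum of } B \text{ lies in } [\beta_1,\beta_2]. \tag{U}$$

We fix one of the two conditions and call a matrix that satisfies it *admissible*. Put

$$c=\frac{\beta_1}{\beta_2}\ \text{ in case (D)},\qquad c=\frac{2\sqrt{\beta_1\beta_2}}{\beta_1+\beta_2}\ \text{ in case (U)}. \tag{3.4}$$

The next proposition shows that $c$ is the least cosine allowed. In case (U), part (i) is a form of the Kantorovich inequality.

PROPOSITION 3.1. (i) An admissible matrix satisfies (D) and

$$\langle Bd,d\rangle\ge c\,|Bd|\,|d|. \tag{3.5}$$

(ii) For every $c_1\in(c,1)$ there is $b>0$ with the following property. If $d,y\neq0$, $|y|/|d|$ is close enough to $b$, and $\langle y,d\rangle/(|y||d|)$ is close enough to $c_1$, then $Bd=y$ for some matrix $B$ that is admissible for the direction $d$.

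Proof. (i) Case (D) is immediate. In case (U) we have $\langle Bd-\beta_1d,Bd-\beta_2d\rangle\le0$. With $y=Bd$ this reads

$$|y|^2+\beta_1\beta_2|d|^2\le(\beta_1+\beta_2)\langle y,d\rangle, \tag{3.6}$$

and the left side is at least $2\sqrt{\beta_1\beta_2}\,|y||d|$.

(ii) Suppose that $d\ne0$ and $y$ satisfy (3.6). Put $\beta=(\beta_1+\beta_2)/2$ and $r=y-\beta d$. Then $|r|\le\frac12(\beta_2-\beta_1)|d|$. Choose $J$, a reflection or the identity, with $|r|Jd=|d|r$. The matrix $B=\beta\,\mathrm{Id}+(|r|/|d|)J$ satisfies (U) and $Bd=y$.

In case (U) take $b=\sqrt{\beta_1\beta_2}$. Then (3.6) holds strictly at ratio $b$ and cosine $c_1$, and hence nearby.

In case (D) take $b\in(\beta_1/c_1,\beta_2)$. The inequalities $\beta_1|d|^2\le\langle y,d\rangle$ and $|y|\le\beta_2|d|$ then hold near ratio $b$ and cosine $c_1$. A matrix with $Bd=y$ is obtained from the construction above, with $\beta_1,\beta_2$ replaced by $b/n,\,bn$ for a large $n$. ■

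## 4. The method

**The algorithm**

*Step 0 (Initial data).* Choose $x^1\in X$ and $m\in(0,1)$. Put $k=1$.

*Step 1 (Direction finding).* Choose an admissible matrix $B_k$, and let $(d_0^k,d^k)$ solve (3.1) for $x=x^k$, $B=B_k$.

*Step 2 (Line search).* Let $\rho_k(y)=\max\{f_0(y)-f_0(x^k),f(y)\}$ if $f(x^k)\le0$ (phase II), and $\rho_k=f$ otherwise (phase I). Let $t^k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\rho_k(x^k+td^k)\le\rho_k(x^k)+mt\,d_0^k. \tag{4.1}$$

*Step 3.* Put $s^k=t^kd^k$ and $x^{k+1}=x^k+s^k$. Increase $k$ by one and return to Step 1.

This is the algorithm of [9] with activity tolerance $\delta^k=+\infty$, Armijo's rule, no direct prediction steps and no further minimization along the line. We omit the stopping test and allow any admissible $B_1$. No relation between $B_k$ and $B_{k+1}$ is assumed. Once an iterate is feasible, all later ones are feasible and $f_0$ does not increase.

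We write $p^k$, $e_k$ for the quantities of section 3. In this section and the next, $C$ denotes positive constants that depend only on $M,m,\beta_1,\beta_2$, unless stated otherwise.

PROPOSITION 4.1. The decrease $\gamma_k=\rho_k(x^k)-\rho_k(x^{k+1})$ satisfies

$$|p^k|^2+|s^k|^2+e_k\le C\gamma_k,\qquad |p^k||s^k|\le\frac{\gamma_k}{cm},\qquad |p^k||s^k|+\langle p^k,s^k\rangle\le\frac{1-c}{cm}\,\gamma_k. \tag{4.2}$$

Proof. In both phases $\rho_k(x^k)=f(x^k)_+$. The left sides of the constraints in (3.1) are at most $0$ at $d=0$, and at most $d_0^k$ at $d=d^k$. Hence for $t\in[0,1]$

$$\rho_k(x^k+td^k)\le\rho_k(x^k)+td_0^k+\tfrac12Lt^2|d^k|^2. \tag{4.3}$$

Since $-d_0^k\ge\beta_1|d^k|^2$, test (4.1) is passed whenever $Lt\le2(1-m)\beta_1$. Therefore

$$t^k\ge\min\{1,(1-m)\beta_1/M\}. \tag{4.4}$$

By (3.2) and (4.1), $\gamma_k\ge m(-\langle p^k,s^k\rangle+t^ke_k)$. Together with (D) and (4.4) this gives the first inequality of (4.2). The other two follow from $c|p^k||s^k|\le-\langle p^k,s^k\rangle\le\gamma_k/m$. ■

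## 5. Rate of convergence

All our exact upper bounds come from the next proposition. In it, $r^k$ plays the role of the position relative to a solution, and $\Delta_k$ that of the error.

PROPOSITION 5.1. Let $A\ge1$ and $0\le q\le A$. Let $\Delta_1\ge\dots\ge\Delta_K>0$ and $\Phi_1\ge\dots\ge\Phi_K$ satisfy $\Delta_k\le\Phi_k\le A$, and put $\delta_k=\Delta_k-\Delta_{k+1}$. Suppose that vectors $r^k,p^k,s^k$ satisfy $|r^1|\le A$ and, for $k<K$,

$$|r^{k+1}-r^k-s^k|\le A\delta_k, \tag{5.1a}$$

$$\langle p^k,r^k\rangle\ge\Phi_k-A\delta_k, \tag{5.1b}$$

$$|p^k|^2\le A\delta_k,\qquad |s^k|^2\le A\delta_k, \tag{5.1c}$$

$$|p^k||s^k|+\langle p^k,s^k\rangle\le q(\Phi_k-\Phi_{k+1})+A\Delta_k\delta_k. \tag{5.1d}$$

Then, with $C$ depending only on $A$, we have for $k\le K$

$$1+|r^k|^2\le C\Delta_k^{-q},\qquad \Delta_k\le Ck^{-1/(1+q)}. \tag{5.2}$$

Proof. Buzano's inequality states that

$$2\langle p,r\rangle\langle r,s\rangle\le(|p||s|+\langle p,s\rangle)\,|r|^2. \tag{5.3}$$

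For $r\neq0$ it is the Cauchy–Schwarz inequality for $p$ and the reflected vector $2\langle r,s\rangle r/|r|^2-s$.

Fix $k<K$, drop the index, and put $D=\Phi_k-\Phi_{k+1}$. If $\langle r,s\rangle>0$, then (5.1b), (5.3) and (5.1d) give

$$2\Phi\langle r,s\rangle\le2(\langle p,r\rangle+A\delta)\langle r,s\rangle\le(qD+A\Delta\delta)|r|^2+2A\delta|r||s|.$$

Divide by $\Phi\ge\Delta$ and use $|s|\le\sqrt{A\delta}\le\sqrt{A\Delta}$. We obtain

$$2\langle r,s\rangle\le\Big(\frac{qD}{\Phi}+A\delta\Big)|r|^2+2A^{3/2}\frac{\delta}{\sqrt\Delta}\,|r|.$$

This also holds when $\langle r,s\rangle\le0$. Put $V_k=1+|r^k|^2$. Since $|s|^2\le A\delta$ and $\delta\le\sqrt A\,\delta/\sqrt\Delta$,

$$1+|r+s|^2\le V_k\Big(1+\frac{qD}{\Phi}+C\frac{\delta}{\sqrt\Delta}\Big).$$

The function $v\mapsto(1+|v|^2)^{1/2}$ is 1-Lipschitz and at least one. Hence (5.1a) gives

$$V_{k+1}\le(1+A\delta_k)^2(1+|r^k+s^k|^2). \tag{5.4}$$

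As $D/\Phi\le\ln(\Phi_k/\Phi_{k+1})$, we conclude that

$$V_{k+1}\le V_k\,(\Phi_k/\Phi_{k+1})^q\exp(C\delta_k/\sqrt{\Delta_k}).$$

Now $\sum_k\delta_k/\sqrt{\Delta_k}\le2\sqrt{\Delta_1}$. Therefore $V_k\le C(\Phi_1/\Phi_k)^q\le C\Delta_k^{-q}$, which is the first assertion.

Next, (5.1b) and (5.1c) yield

$$\Delta_k\le|p^k||r^k|+A\delta_k\le C\sqrt{\delta_kV_k}. \tag{5.5}$$

Hence $\delta_k\ge\Delta_k^{2+q}/C$. By the convexity of $a\mapsto a^{-1-q}$,

$$\Delta_{k+1}^{-1-q}\ge\Delta_k^{-1-q}+(1+q)\Delta_k^{-2-q}\delta_k\ge\Delta_k^{-1-q}+1/C.$$

Summation gives the second assertion. ■

We return to the algorithm and assume Hypothesis 2.1. Put

$$q=\frac{1-c}{c\,m\,\omega},\qquad \Delta_k=f_0(x^k)-\bar f. \tag{5.6}$$

When $\Delta_k>0$, let $y^k=y(\Delta_k)$ and $\pi_k=\pi(\Delta_k)$. In either phase, Proposition 2.3(i) and (3.3) give

$$\langle p^k,x^k-y^k\rangle\ge\Delta_k/\pi_k-e_k. \tag{5.7}$$

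We treat phase II first.

PROPOSITION 5.2. If $x^1$ is feasible, then $\Delta_k\le Ck^{-1/(1+q)}$ for all $k$.

Proof. Fix $K$ with $\Delta_K>0$. We have $\Delta_k\le\Delta_1\le C$, so $1\le\pi_k\le C$. By the definition of $\rho_k$, $\gamma_k\le\delta_k$. We apply Proposition 5.1 to

$$\Phi_k=\Delta_k,\qquad r^k=x^k-y^k,$$

with $\pi_kp^k$ in place of $p^k$.

Condition (5.1a) holds because $|y^{k+1}-y^k|\le\delta_k|\tilde x-\bar x|/\kappa$. Conditions (5.1b) and (5.1c) follow from (5.7) and (4.2). Finally, (4.2) gives

$$\pi_k\big(|p^k||s^k|+\langle p^k,s^k\rangle\big)\le\Big(\frac1\omega+\frac{\Delta_k}\kappa\Big)\frac{1-c}{cm}\,\delta_k\le q\delta_k+C\Delta_k\delta_k,$$

which is (5.1d). ■

Phase I need not end, but it is fast for as long as it lasts.

PROPOSITION 5.3. All infeasible iterates, and the first feasible one if there is any, lie within distance $C$ of $x^1$. There is $\zeta\in(0,1)$, depending only on $M,m,\beta_1,\beta_2$, such that

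$$\max\{\Delta_k,f(x^k)\}\le C\zeta^k\qquad\text{whenever } f(x^{k+1})>0. \tag{5.8}$$

Proof. Let $f(x^{k+1})>0$. Put $v_k=f(x^k)$ and $R_k=|x^k-\tilde x|$. Then $0\le\gamma_k=v_k-v_{k+1}<v_k\le M$. Inequality (3.3) at $y=\tilde x$ gives

$$\kappa+v_k\le|p^k|R_k+e_k+w_0^k[\kappa+f_0(\tilde x)-f_0(x^k)].$$

By Proposition 2.3(ii) the bracket is at most $\kappa+G(\kappa+v_k)/\kappa$. By (3.2), $w_0^k\le e_k/v_k$. So the last two terms add up to at most $e_k(\kappa+v_k)/(\omega v_k)$, and

$$1\le\frac{|p^k|R_k}{\kappa}+\frac{e_k}{\omega v_k}. \tag{5.9}$$

Multiply (5.9) by $|s^k|$ and use (4.2) and $\gamma_k\le v_k$. This gives

$$R_{k+1}-R_k\le|s^k|\le C\gamma_kR_k+C\gamma_k/\sqrt{v_k}.$$

Over the indices considered, $\sum\gamma_k\le v_1$ and $\sum\gamma_k/\sqrt{v_k}\le2\sqrt{v_1}$. Hence $R_k\le C$ for every infeasible iterate. The step that leaves phase I has length at most $|d^k|\le|p^k|/\beta_1\le C$, since $p^k$ is a convex combination of gradients at $x^k$. This proves the first assertion.

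Now (5.9) and (4.2) yield $1\le C\sqrt{\gamma_k}+C\gamma_k/v_k\le C\sqrt{\gamma_k/v_k}$. Thus $\gamma_k\ge v_k/C$, and $v_k$ decreases geometrically. If $\Delta_k>0$, then $\pi_k\le C$ by the first assertion, and (5.7) gives $\Delta_k\le C(|p^k|+e_k)\le C\sqrt{v_k}$. This proves (5.8). ■

We can now state the upper bound.

THEOREM 5.4. *Suppose that Hypothesis 2.1 holds and that the matrices are admissible. Let $q$ be given by (5.6). There is a constant $C$, depending only on $M,m,\beta_1,\beta_2$, such that for every $\varepsilon\in(0,1]$ at most $C\varepsilon^{-1-q}$ iterates fail to be $\varepsilon$-solutions. If $x^1$ is feasible, then*

$$f_0(x^k)-\bar f\le Ck^{-1/(1+q)}\qquad\text{for all } k.$$

Proof. The last assertion is Proposition 5.2. By (5.8), at most $C(1+\ln(1/\varepsilon))$ infeasible iterates fail to be $\varepsilon$-solutions. If a feasible iterate occurs, the first one lies within distance $C$ of $x^1$. The quantities (2.3) at that point are then bounded by $C$, and Proposition 5.2 applies from there on. ■

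REMARK 5.5. By Remark 2.2, each individual problem has complexity $O(\varepsilon^{-1-q'})$ for every $q'>(1-c)/(cm\hat w_0)$. If $\beta_1=\beta_2$, then $q=0$, and $m$ and $\omega$ affect only the constant. If $x^1$ is feasible and the feasible part of its level set is bounded, then (5.5) gives the usual $O(1/k)$ estimate, with a constant that depends on the diameter of that set.

## 6. Sharpness of the rate

We first construct a slow trajectory for a separable function. The function is a smoothed weighted $\ell_1$ norm. Along the trajectory, the coordinates with large weights are driven to zero while those with small weights grow.

Fix $\nu\in(0,1)$, $W>0$ and a small $\eta\in(0,1)$. Let $H(a)=a^2/(2W)$ for $|a|\le W$ and $H(a)=|a|-W/2$ otherwise. For $i=0,1,\dots$ put

$$T_i=\exp(\eta i),\qquad a_i=[(1+\nu)\eta\,T_i^{-1-\nu}]^{1/2},$$

and define on $\ell_2$

$$\varphi(\xi)=\sum_ia_i^2H(\xi_i/a_i). \tag{6.1}$$

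This function is convex, nonnegative and zero at the origin. Its gradient has components $a_iH'(\xi_i/a_i)$ and is $(1/W)$-Lipschitz. Put

$$\xi_i^k=\frac{a_i}\nu\,\big(T_i^\nu k^{1-\nu}-k\big)_+,\qquad g^k=\varphi'(\xi^k),\qquad n_k=k^{-1-\nu}. \tag{6.2}$$

Since $\nu<1$, each $\xi^k$ belongs to $\ell_2$. Let $k_0=\lceil(W+2)/\eta\rceil$. The symbol $O(\eta)$ is understood uniformly for $k\ge k_0$.

PROPOSITION 6.1. For $k\ge k_0$,

$$|g^k|^2=(1+O(\eta))n_k,\qquad |\xi^{k+1}-\xi^k|^2=(1+O(\eta))n_k, \tag{6.3a}$$

$$-\langle g^k,\xi^{k+1}-\xi^k\rangle=(\nu+O(\eta))n_k,\qquad \varphi(\xi^k)-\varphi(\xi^{k+1})=(\nu+O(\eta))n_k, \tag{6.3b}$$

$$|g^{k+1}-g^k|^2=O(\eta)n_k,\qquad \varphi(\xi^k)\ge(1-O(\eta))k^{-\nu}. \tag{6.3c}$$

Proof. Write $X_i^k=\xi_i^k/a_i$ and $Y_i=(T_i/k)^\nu$. Note that $1/k\le\eta$. We split the indices into three groups.

(i) If $T_i\le k$, then $X_i^k=X_i^{k+1}=0$, and the index contributes nothing.

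(ii) At most one index has $k<T_i<k\exp\eta$. For it, $a_i^2\le2\eta n_k$ and $|X_i^{k+1}-X_i^k|=O(1)$. Since $|H'|\le1$, it contributes $O(\eta)n_k$ to each quantity in (6.3) other than $\varphi(\xi^k)$. Its contribution to $\varphi(\xi^k)$ is nonnegative.

(iii) Let $T_i\ge k\exp\eta$. For $j=k,k+1$ we have $X_i^j\ge j\ln(T_i/j)\ge k\eta-2\ge W$. So $H$ is linear with slope one between $X_i^k$ and $X_i^{k+1}$, and $g_i^k=g_i^{k+1}=a_i$. Moreover

$$X_i^k=\frac{k(Y_i-1)}\nu,\qquad X_i^{k+1}-X_i^k=\frac{(1-\nu)(1+O(\eta))Y_i-1}{\nu}.$$

The first index of this group has $T_i/k<\exp2\eta$. Summing a geometric series over the group, we obtain

$$\sum_ia_i^2Y_i^l=(\mu_l+O(\eta))n_k,\qquad \mu_l=\frac{1+\nu}{1+\nu-l\nu},\qquad l=0,1,2.$$

Thus $\mu_0=1$, $\mu_1=1+\nu$ and $\mu_2=(1+\nu)/(1-\nu)$. All the assertions now follow from $W/k\le\eta$ and the identities

$$\frac{(1-\nu)\mu_1-1}\nu=-\nu,\qquad \frac{(1-\nu)^2\mu_2-2(1-\nu)\mu_1+1}{\nu^2}=1,\qquad \frac{\mu_1-1}\nu=1.\quad ■$$

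Along this trajectory the cosine between the step and the negative gradient is close to $\nu$, and the error is at least of order $k^{-\nu}$. Two more variables will produce the factors $m$ and $\omega$. The first oscillates, which improves the angle without contributing to the decrease. The second couples the objective to a constraint.

THEOREM 6.2. *Let $\beta_1<\beta_2$, $m\in(0,1)$, $\omega\in(0,1]$ and $0\le q'<(1-c)/(cm\omega)$. In each of the cases (D) and (U) there are a problem on $\ell_2$, a feasible starting point, admissible matrices and a constant $C_1>0$ with the following properties.*

(i) *The problem satisfies Hypothesis 2.1 with $|I_0|=|I|=1$, and both (2.2) and $\hat w_0$ equal the given $\omega$. For $\omega=1$ the constraint can be dropped.*

(ii) *The iterates satisfy $f_0(x^k)-\bar f\ge C_1k^{-1/(1+q')}$ for all $k$.*

(iii) *For every $K\ge2$, the inequality in (ii) holds for all $k\le K$ on a problem in $R^N$ with $N=O(\log K)$. This problem has the properties in (i), and $C_1$ and $M$ do not depend on $K$.*

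Proof. *Parameters.* Choose $c_1\in(c,1)$, $m_1\in(m,(1+m)/2)$ and $\mu$ so that

$$\frac{1-c_1}{c_1\mu}>q',\qquad \mu=m_1\ \text{ if } \omega=1,\qquad \omega m_1<\mu<m_1\ \text{ if } \omega<1.$$

This is possible with $c_1,m_1,\mu$ close to $c,m,m\omega$. Define $\nu\in(0,1)$ and $Z>0$ by

$$\frac{1-\nu}\nu=\frac{1-c_1}{c_1\mu},\qquad \nu+Z=\frac\nu\mu .$$

Then $\nu<1/(1+q')$ and $(\nu+Z)/(1+Z)=c_1$. Take $W=1$. The number $\eta$ is chosen last, so the constants in $O(\eta)$ may depend on all other parameters. We number the iterates by $k\ge k_0$.

*The oscillating variable.* Put

$$\psi(\xi,z)=\varphi(\xi)+z^2,\qquad z_k=\tfrac12(-1)^k\sqrt{Zn_k},\qquad \psi_k=\psi(\xi^k,z_k).$$

Let $\psi_k'$ be the gradient at $(\xi^k,z_k)$, let $\hat s^k=(\xi^{k+1}-\xi^k,z_{k+1}-z_k)$, and put $P_k=-\langle\psi_k',\hat s^k\rangle$. We have $z_{k+1}-z_k=-2z_k(1+O(\eta))$ and $z_k^2-z_{k+1}^2=O(\eta)n_k$. Hence (6.3) gives

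$$\begin{aligned}&|\psi_k'|^2=(1+Z+O(\eta))n_k,\qquad |\hat s^k|^2=(1+Z+O(\eta))n_k,\\ &P_k=(\nu/\mu+O(\eta))n_k,\qquad \psi_k-\psi_{k+1}=(\nu+O(\eta))n_k.\end{aligned} \tag{6.4}$$

In particular, the cosine between $\hat s^k$ and $-\psi_k'$ is $c_1+O(\eta)$.

*The case $\omega=1$.* Let $f_0=\psi$, $f\equiv-1$ and $x^k=(\xi^k,z_k)$. Put $t=1$, $d^k=\hat s^k$, $d_0^k=-P_k$ and $p^k=\psi_k'$. For small $\eta$ we have $P_k<1$, so the constraint plays no part in (3.1) or (4.1). If $B_kd^k=-p^k$, then $(d_0^k,d^k)$ solves (3.1). The unit step passes (4.1), because $(\psi_k-\psi_{k+1})/P_k=m_1+O(\eta)>m$. We may take $\bar x=\tilde x=0$.

*The case $\omega<1$.* Put $\lambda=(1-\omega)/\omega$, and define $\alpha$ by $\nu+\alpha Z=\nu/m_1$. Since $\mu<m_1<1$, we have $0<\alpha<1$. In the variables $x=(\xi,z,u)$ let

$$f_0(x)=u+\alpha z^2,\qquad f(x)=[\varphi(\xi)+(1-\alpha)z^2-u]/\lambda. \tag{6.5}$$

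Then $f_0+\lambda f=\psi\ge0$. So $\bar x=0$ is a solution and $\bar f=0$. Differentiation in $u$ shows that $\lambda$ is the only multiplier. The Slater point $\tilde x=(0,0,\lambda)$ has $\kappa=1$ and $G=\lambda$, so (2.2) gives $\omega$.

The number $Q=\nu/m_1-\omega\nu/\mu$ is positive. Fix $t\in\{1,\frac12,\frac14,\dots\}$ with $Q/(\lambda\omega t)>\nu$. Define slacks $\sigma_k$ by $\sigma_{k_0}=Qn_{k_0}/(\lambda\omega t)$ and

$$\sigma_{k+1}=(1-\omega t)\sigma_k+[\psi_k-\psi_{k+1}+\alpha(z_{k+1}-z_k)^2-\omega P_k]/\lambda. \tag{6.6}$$

By (6.4) the bracket equals $(Q+O(\eta))n_k$. Also $n_k/n_{k+1}=1+O(\eta)$. The errors $E_k=\lambda\omega t\sigma_k/n_k-Q$ therefore satisfy $E_{k_0}=0$ and

$$E_{k+1}=(1-\omega t)(1+O(\eta))E_k+O(\eta).$$

For small $\eta$ this recursion is a contraction, and so

$$\lambda\omega t\,\sigma_k=(Q+O(\eta))n_k>0. \tag{6.7}$$

Define

$$u_k=\varphi(\xi^k)+(1-\alpha)z_k^2+\lambda\sigma_k,\qquad x^k=(\xi^k,z_k,u_k),\qquad s^k=x^{k+1}-x^k.$$

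Then $f(x^k)=-\sigma_k<0$ and $f_0(x^k)=\psi_k+\lambda\sigma_k$. Let $\ell_k=-\langle f_0'(x^k),s^k\rangle$. For every $\tau$,

$$f_0(x^k+\tau s^k)-f_0(x^k)=-\tau\ell_k+\tau^2\alpha(z_{k+1}-z_k)^2. \tag{6.8}$$

Take $\tau=1$ and use (6.6) and (6.7). We get

$$\ell_k=\omega P_k+\lambda\omega t\sigma_k=(\nu/m_1+O(\eta))n_k. \tag{6.9}$$

Hence $\lambda\langle f'(x^k),s^k\rangle=\ell_k-P_k=\lambda(t\sigma_k-\ell_k)$. With $d^k=s^k/t$ and $d_0^k=-\ell_k/t$ this says that

$$\langle f_0'(x^k),d^k\rangle=d_0^k=f(x^k)+\langle f'(x^k),d^k\rangle .$$

So both constraints of (3.1) hold with equality. The multipliers $(\omega,1-\omega)$ give $p^k=\omega(\psi_k',0)$. Thus $(d_0^k,d^k)$ solves (3.1) whenever $B_kd^k=-p^k$.

We check that Step 2 returns $t$. By (6.9), $\alpha(z_{k+1}-z_k)^2/\ell_k=1-m_1+O(\eta)$. By (6.8), the objective passes the test at the stepsize $\tau t$ exactly when

$$\tau(1-m_1+O(\eta))\le1-m .$$

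Since $m<m_1<(1+m)/2$, this holds for $\tau=1$ and fails for all $\tau\ge2$. At $\tau=1$ the constraint passes too. Indeed $\sigma_{k+1}\ge m\ell_k$ by (6.7), (6.9) and $Q/(\lambda\omega t)>\nu>m\nu/m_1$.

Finally, $u_{k+1}-u_k=O(n_k)$ and $n_k\le\eta$. Hence $|s^k|^2=|\hat s^k|^2+O(\eta)n_k$.

*The matrices.* In both cases (6.4) shows that $|p^k|/|d^k|=\omega t(1+O(\eta))$, and that the cosine between $d^k$ and $-p^k$ is $c_1+O(\eta)$. Let $b$ be given by Proposition 3.1(ii), and multiply $f_0$ and $f$ by $b/(\omega t)$. This multiplies $p^k$ and $d_0^k$ by the same factor, and changes neither $\omega$ nor the outcome of (4.1). For small $\eta$, Proposition 3.1(ii) now provides admissible matrices with $B_kd^k=-p^k$.

Started at $x^{k_0}$, the algorithm therefore generates $x^{k_0+1},x^{k_0+2},\dots$. Before scaling, $f_0(x^k)-\bar f\ge\varphi(\xi^k)\ge k^{-\nu}/2$. Renumbering the iterates proves (i) and (ii).

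*Finite dimension.* Let $\mathcal J$ be the set of indices with $T_i\ge(k_0+K)\exp\eta$. It omits $O(\log K)$ indices. For $k_0\le k\le k_0+K$, the parts of $\xi^k$ and $g^k$ indexed by $\mathcal J$ lie in the span of $(a_i)_{i\in\mathcal J}$ and $(a_iT_i^\nu)_{i\in\mathcal J}$. Hence these iterates, the gradients at them, $\bar x$ and $\tilde x$ all lie in one subspace of dimension $O(\log K)$. Restrict the problem to this subspace and apply Proposition 3.1(ii) there. The first $K$ iterations are unchanged and the quantities (2.3) do not increase. This proves (iii). ■

REMARK 6.3. The problem in Theorem 6.2 depends on $q'$, and the matrices are chosen adversarially. The theorem shows what the bounds (D) or (U) can guarantee. It makes no claim about a particular updating formula such as BFGS.

## 7. Modifications and extensions

We first drop the constraint and minimize $F=f_0+\chi$, where the pieces of $f_0$ are as before and $\chi$ is a closed proper convex function. Let $x^1\in\operatorname{dom}\chi$ and

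$$\hat F_k(d)=\max_{i\in I_0}[f_i(x^k)+\langle f_i'(x^k),d\rangle]+\chi(x^k+d).$$

In Step 1, let $d^k$ minimize $\hat F_k(d)+\frac12\langle B_kd,d\rangle$, and put $d_0^k=\hat F_k(d^k)-F(x^k)$. In Step 2, let $\rho_k=F$. For smooth $f_0$ this is the variable metric forward-backward method with a line search of the type used in [15, 17]. For $f_0=0$ it is the variable metric proximal point method.

THEOREM 7.1. *Let the matrices be admissible and let $y\in\operatorname{dom}\chi$. Then*

$$F(x^k)-F(y)\le Ck^{-cm/(1-c+cm)}, \tag{7.1}$$

*where $C$ depends only on $m,\beta_1,\beta_2$ and on upper bounds for $L$, $|x^1-y|$ and $F(x^1)-F(y)$. In particular, $F(x^k)\to\inf F$ whether or not the infimum is attained. If $f_0=0$, then*

$$F(x^k)-F(y)\le Ck^{-c}. \tag{7.2}$$

*If $\beta_1<\beta_2$, neither exponent can be increased, even for smooth $F$ and a minimizer $y$.*

Proof. The vector $p^k=-B_kd^k$ is a subgradient of $\hat F_k$ at $d^k$. Put $e_k=-d_0^k-\langle B_kd^k,d^k\rangle$. For every $v$,

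$$F(v)\ge\hat F_k(v-x^k)\ge F(x^k)+\langle p^k,v-x^k\rangle-e_k. \tag{7.3}$$

The choice $v=x^k$ shows that $e_k\ge0$. Inequality (4.3) holds because $\hat F_k$ is convex and $F(x^k+d)\le\hat F_k(d)+\frac L2|d|^2$. So (4.2) holds with $\gamma_k=F(x^k)-F(x^{k+1})$.

For as long as $\Delta_k=F(x^k)-F(y)$ is positive, (4.2) and (7.3) give (5.1) with $\Phi_k=\Delta_k$, $r^k=x^k-y$ and $q=(1-c)/(cm)$. This proves (7.1). If $f_0=0$, then $t^k=1$ and $\gamma_k=-d_0^k$. Thus (4.2) holds with $m$ replaced by one, which proves (7.2).

The exactness of (7.1) is Theorem 6.2 with $\omega=1$. For (7.2), take any $\nu\in(c,1)$, and let $b$ be given by Proposition 3.1(ii) with $c_1=\nu$. Put $\chi=b\varphi$ and $d^k=\xi^{k+1}-\xi^k$. By (6.3), the ratio $|g^{k+1}|/|d^k|$ is $1+O(\sqrt\eta)$, and the cosine between $d^k$ and $-g^{k+1}$ is $\nu+O(\sqrt\eta)$. For small $\eta$ there are therefore admissible matrices with $B_kd^k=-bg^{k+1}$. This is the optimality condition of the proximal step. Hence the method generates $\xi^k$, $k\ge k_0$, and its error is at least $bk^{-\nu}/2$. ■

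Next we consider the gradient method with a constant stepsize and relative error:

$$x^{k+1}=x^k-h\tilde g^k,\qquad |\tilde g^k-F'(x^k)|\le\vartheta|F'(x^k)|. \tag{7.4}$$

The oscillation used in section 6 does no harm here if $h\le1/L$, and the exponent does not depend on the stepsize.

THEOREM 7.2. *Let $F$ be convex, with an $L$-Lipschitz gradient and a minimizer $\bar x$. Let $0<\vartheta<1$ and $0<h\le1/L$. Then every sequence (7.4) satisfies*

$$F(x^k)-F(\bar x)\le C(\vartheta)\,\frac{|x^1-\bar x|^2}{h}\;k^{-\sqrt{1-\vartheta^2}}.$$

*For no such $\vartheta$, $L$ and $h$ can the exponent be increased.*

Proof. In this proof $c=\sqrt{1-\vartheta^2}$. By scaling we may assume $h=1$, $L\le1$ and $|x^1-\bar x|\le1$. Write

$$g=F'(x^k),\qquad s=x^{k+1}-x^k,\qquad v=F'(x^{k+1})-g,\qquad \Delta_k=F(x^k)-F(\bar x).$$

The error condition in (7.4) is equivalent to

$$|s|^2+2\langle g,s\rangle+c^2|g|^2\le0. \tag{7.5}$$

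It implies $\delta_k\ge-\langle g,s\rangle-\frac12|s|^2\ge\frac12c^2|g|^2$. It also implies

$$|s+cg|^2\le-2(1-c)\langle g,s\rangle. \tag{7.6}$$

Put

$$\Phi_k=\Delta_k+\tfrac c2|F'(x^k)|^2,\qquad r^k=x^k-(1-c)F'(x^k)-\bar x.$$

A convex function with a 1-Lipschitz gradient satisfies $\delta_k\ge-\langle g+v,s\rangle+\frac12|v|^2$; see [11, Theorem 2.1.5]. With (7.6) this gives

$$\Phi_k-\Phi_{k+1}\ge-\langle g,s\rangle-\langle v,s+cg\rangle+\frac{1-c}2|v|^2\ge\frac{|s+cg-(1-c)v|^2}{2(1-c)}.$$

Let $\hat s=r^{k+1}-r^k=s-(1-c)v$. Then

$$|g||\hat s|+\langle g,\hat s\rangle\le\frac{|\hat s+cg|^2}{2c}\le\frac{1-c}{c}(\Phi_k-\Phi_{k+1}).$$

Moreover $|\hat s|\le2|s|\le4|g|$ and $\langle g,r^k\rangle\ge\Delta_k-(1-c)|g|^2\ge\Phi_k-|g|^2$. Since $|g|^2\le2\delta_k/c^2$, Proposition 5.1 applies with $p^k=g$, $s^k=\hat s$, $q=(1-c)/c$ and $A$ depending only on $\vartheta$. This proves the estimate.

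For exactness, normalize $h=1$ and take $\nu\in(c,1)$. Let $F=\varphi/c$ with $W=1/(cL)$, and let $x^k=\xi^k$ for $k\ge k_0$. By (6.3), the left side of (7.5) is $(2-2\nu/c+O(\eta))n_k$, which is negative for small $\eta$. So this sequence satisfies (7.4), and $F(x^k)\ge k^{-\nu}/2$. ■

As in Theorem 6.2(iii), the first $K$ steps of the examples in Theorems 7.1 and 7.2 take place in dimension $O(\log K)$.

Finally we return to problem (2.1). Kiwiel [9] suggests resetting $B_k$ to the identity whenever (D) is violated. By Theorem 6.2, this does not secure the rate $1/k$ when $\beta_1<\beta_2$. A slowly tightening test does. Let $\vartheta_k$ be the sine of the angle between $d^k$ and $B_kd^k$, with $\vartheta_k=0$ if $d^k=0$.

THEOREM 7.3. *Suppose that Hypothesis 2.1 holds, $x^1$ is feasible, the matrices are admissible, and $\sum_k\vartheta_k^2/k<\infty$. Then $f_0(x^k)-\bar f=O(1/k)$.*

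Proof. We may assume that all $\Delta_k$ are positive. Use the vectors of Proposition 5.2, and write $p$ for $\pi_kp^k$. Conditions (5.1a–c) hold with $\Phi_k=\Delta_k$. Decompose $s=-\tau p+v$, with $v$ orthogonal to $p$, so that $|v|=\vartheta_k|s|$. By (D) and (4.4) we may enlarge $A$ so that $1/A\le\tau\le A$. Then

$$|r+s|^2\le|r|^2-\frac{2\Delta_k}A+3A^2\delta_k+2\vartheta_k|r||s|,$$

$$2\vartheta_k|r||s|\le\frac{A^2\vartheta_k^2}{2k}|r|^2+\frac{2k\delta_k}A .$$

Put $U_k=1+|r^k|^2+2(k-1)\Delta_k/A$. These two inequalities and (5.4) give

$$U_{k+1}\le(1+A\delta_k)^2\Big(1+\frac{A^2\vartheta_k^2}{2k}+3A^2\delta_k\Big)U_k .$$

Since $\sum\delta_k\le\Delta_1$, the sequence $U_k$ is bounded. ■

We have $\vartheta_k\le\|B_k-\mathrm{Id}\|$. Thus $\|B_k-\mathrm{Id}\|=O(1/\log k)$ already suffices for the rate $1/k$, although these deviations are far from summable.

## 8. Conclusions

On solvable convex problems with Lipschitz gradients and a Slater point, the phase I-phase II method of section 4 has a polynomial complexity bound that is independent of the dimension. The bound requires neither bounded level sets nor any relation between successive matrices. Its exponent $1+(1-c)/(cm\omega)$ cannot be lowered. As soon as the metric is free to vary, the line search parameter and the Lagrange multiplier pass from the constant into the exponent. Without constraints, the cosine of Zoutendijk's angle condition is itself the exact exponent of the proximal point method, and of the gradient method with relative error and stepsize at most $1/L$. Whether a specific quasi-Newton update can realize these slow rates remains open.
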